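# Convergence of Source Learning with a Changing Source Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Source learning propagates each temporal difference (TD) error through a model of the source map. Pitis (2018) proved that, in a finite Markov reward process with bounded reward variance, it converges under every asynchronous Robbins–Monro schedule if the model is fixed and sufficiently accurate. He conjectured that small enough changes to the model do no harm. This paper gives that conjecture a precise form and proves it. First, convergence is established for sufficiently accurate models that depend on the data and need not have a limit, provided their oscillations over certain rounds of updates are square summable. The schedule remains arbitrary. Then, the square is shown to be best possible: finite $p$-variation of an accurate model guarantees convergence if and only if $p\le2$. Finally, the theorem is applied to learned maps. TD SR converges for any two Robbins–Monro sequences of learning rates. TD Source and TD Source-SR converge along a trajectory of an irreducible chain if the rates for the map are also deterministic and nonincreasing.

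## 1 Introduction

A newcomer to a city is held up at a bridge, and lowers her opinion of the routes that she believes lead to it. The next day the bridge is unusually clear, and she raises her opinion again. If her mental map is the same on both days, the two surprises roughly cancel. If she has redrawn it overnight, some route keeps the blame and never receives the credit. On a route that she seldom takes, such mistakes can pile up for a long time.

Source learning (Pitis 2018) is in the same position. It distributes each TD error to the potential causes of the current state, using a model that is learned alongside the values. Its convergence theorem allows some states to be updated far more than others, but requires a fixed model. It therefore does not cover the algorithms TD Source, TD SR and TD Source-SR studied in that paper. For these, Pitis conjectured that convergence holds when the changes to the model are sufficiently small.

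Two readings of "small" come to mind. One is that the model converges. The other is that it moves on a slower time scale than the values. We will see that the two together are not enough, even when the limit is the exact source map.

This paper gives a condition that is enough. We extend the convergence theorem to changing models with no added assumption on the schedule, and show that the exponent in the new condition cannot be improved (Section 3). We then verify the condition for the three algorithms that learn the map (Section 4).

As in the original theorem, we treat tabular policy evaluation with freshly sampled transitions. Other settings are discussed in the conclusion (Section 5).

## 2 Changing Source Traces

Consider a Markov reward process (MRP) with states $[d]=\{1,\dots,d\}$, transition matrix $\mathbf P$, mean rewards $\mathbf r$ and discount $\gamma\in[0,1)$. Its source map is $\mathbf S=(\mathbf I-\gamma\mathbf P)^{-1}$ and its value is $\mathbf v=\mathbf S\mathbf r$.

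We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces, $|\mathbf A|$ for the entrywise absolute value, and $\rho$ for the spectral radius. The columns of $\mathbf A$ indexed by $J$ form $[\mathbf A]_{\cdot J}$. The unit vectors are $\mathbf e_i$, and $\Delta x_n=x_{n+1}-x_n$.

Let $\mathcal F_n$ be the information available at time $n$. It determines the estimate $\mathbf v_n$, a state $i_n$, a learning rate $\alpha_n\ge0$ and a model $\mathbf M_n$ of $\mathbf S$. The agent then observes an $\mathcal F_{n+1}$-measurable reward $\hat r_n$ and successor $j_n$, with
$$\mathbb E[\hat r_n\mid\mathcal F_n]=r(i_n),\qquad \Pr(j_n=j\mid\mathcal F_n)=P_{i_nj}.$$
This covers a single trajectory ($i_{n+1}=j_n$), and also a simulator queried in any history-dependent order. The source learning update is
$$\mathbf v_{n+1}=\mathbf v_n+\alpha_n\mathbf M_n\mathbf e_{i_n}\big(\hat r_n+\gamma v_n(j_n)-v_n(i_n)\big).\tag{1}$$

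An interval $I=[s,t]$ has *times* $s,\dots,t$ and *steps* $s,\dots,t-1$. Maxima over $I$ run over its times, and sums run over its steps. Two intervals *overlap* if they share a step. The *oscillation* of a sequence $g$ on $I$ is
$$\operatorname{osc}(g;I)=\max_{n,n'\in I}\|g_n-g_{n'}\|,$$
which is zero if $I$ is empty. The *mass* of state $i$ on $I$ is $\sum_I\alpha_n1\{i_n=i\}$.

For a nonempty set of states $J$, cut time into consecutive intervals starting from $0$, ending each as soon as every state of $J$ has mass at least $1$ on it. We call these intervals the *$J$-rounds* and denote their collection by $\mathcal R_J$. Their endpoints are stopping times.

Finally, an adapted process $g$ has *finite energy* if, for each sequence of finite stopping times $0=\tau_0<\tau_1<\cdots$,
$$\sum_k\operatorname{osc}(g;[\tau_k,\tau_{k+1}])^2<\infty\quad\text{with probability 1}.$$
The name is borrowed from a related notion of Graversen and Rao (1985).

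### Related Work—Expected Traces and Matrix Gains

The closest result is the theorem of Pitis (2018). It takes $\mathbf M_n=\mathbf M$ with $\|\mathbf I-\mathbf S^{-1}\mathbf M\|\le\gamma$, and changes coordinates so that the maximum norm theory of Jaakkola, Jordan, and Singh (1994) applies (see also Tsitsiklis 1994). Allowing weights in the norm leads to the condition $\rho(|\mathbf I-\mathbf S^{-1}\mathbf M|)<1$ of Chazan and Miranker (1969). We use this classical form of the accuracy condition.

The source map is the matrix of successor representations (Dayan 1993). Expected eligibility traces (van Hasselt et al. 2021) and predecessor features (Bailey and Mattar 2022) carry the backward view over to function approximation. Blier, Tallec, and Ollivier (2021) analyze forward and backward TD for the map, including the eigenvalues of their combination, which reappear in Section 4. Peng (2026) gives finite-sample rates for learning successor features along a trajectory. Our question is what happens when the map is used in (1) while it is being learned.

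Update (1) is also a stochastic approximation with a matrix gain, as in Zap learning (Devraj and Meyn 2017). Such coupled recursions are usually treated through a limiting differential equation, often with two time scales (Borkar 1997; Mahadevan et al. 2026). Asynchronous versions of that method assume some balance among the updates of different states (e.g., Yu, Wan, and Sutton 2024). We know of no earlier result that covers a learned source map under Robbins–Monro conditions alone. Theorem 2 shows that separation of time scales cannot supply one.

The proof borrows ideas from two other subjects. Induction on the set of active coordinates is familiar from desynchronized linear systems (Asarin et al. 1992). Subtracting a frozen linear part from an integrand is in the spirit of controlled rough paths (Gubinelli 2004). The inequalities of Young (1936) and Lépingle (1976) suggest the exponent $2$, but both stop short of that endpoint.

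## 3 Convergence

Is it enough for every $\mathbf M_n$ to satisfy the original accuracy condition? Take two states that alternate deterministically, with zero rewards and $\gamma=\frac12$, and let $\mathbf M_n=\mathbf S(\mathbf I-\frac12\mathbf 1\mathbf e_{i_n}^T)$. Then $\|\mathbf I-\mathbf S^{-1}\mathbf M_n\|=\gamma$ for all $n$. But the entries of $\mathbf M_n\mathbf e_{i_n}$ sum to zero, so $v_n(1)+v_n(2)$ never changes. Some restriction on the motion of the model is needed.

**Theorem 1.** Suppose that, with probability 1:

- (a) the state space is finite;
- (b) for every state $i$, $\sum_{n:i_n=i}\alpha_n=\infty$ and $\sum_{n:i_n=i}\alpha_n^2<\infty$;
- (c) $\operatorname{Var}(\hat r_n\mid\mathcal F_n)$ is bounded by a constant;
- (d) $\sup_n\|\mathbf M_n\|<\infty$ and $\limsup_n\rho(|\mathbf I-\mathbf S^{-1}\mathbf M_n|)<1$; and
- (e) for every nonempty $J\subseteq[d]$, $\ \sum_{R\in\mathcal R_J}\operatorname{osc}([\mathbf M]_{\cdot J};R)^2<\infty$.

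Then the iterates of (1) converge to $\mathbf v$ with probability 1. In fact, with probability 1,
$$\sum_{R\in\mathcal R_{[d]}}\max_{n\in R}\|\mathbf v_n-\mathbf v\|^2<\infty.\tag{2}$$
If $\mathbf M_n$ is one fixed matrix, then $(\mathbf v_n)$ also has finite energy.

A fixed model satisfies (e) trivially, so Theorem 1 contains the theorem of Pitis and strengthens its conclusion. A model of finite energy satisfies (e) for every schedule obeying (b).

The model need not converge. For example, it may move by $O(1/k)$ at the end of the $k$-th $[d]$-round and be constant otherwise, since a $J$-round sees at most two such moves.

For the proof we use the Bellman residual $b_n=\mathbf S^{-1}(\mathbf v-\mathbf v_n)$, whose definition does not involve the model. Put $B_n=\mathbf S^{-1}\mathbf M_n$ and $D_n=\alpha_n\mathbf e_{i_n}\mathbf e_{i_n}^T$. The TD error in (1) equals $b_n(i_n)+\xi_n$, where
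$$\mathbb E[\xi_n\mid\mathcal F_n]=0,\qquad\mathbb E[\xi_n^2\mid\mathcal F_n]\le C_0(1+\|b_n\|^2)\tag{3}$$
for a constant $C_0$. Hence
$$\Delta b_n=-B_nD_nb_n-\alpha_n\xi_nB_n\mathbf e_{i_n}.\tag{4}$$

While one state waits for an update, the others can make arbitrarily many noisy moves. We must show that these moves still nearly cancel after being multiplied by different matrices $B_n$.

### A Frozen Map

Fix $\kappa\ge1$. Let $\mathcal B$ be the set of square matrices $B$, of size at most $d$, such that
$$\Big\|\sum_{l\ge0}|\mathbf I-B|^l\Big\|\le\kappa.$$
This set is closed under taking principal submatrices, and its members satisfy $\|B\|,\|B^{-1}\|\le\kappa$. Until the end of the proof of Theorem 1, $C$ denotes a constant that depends only on $d$ and $\kappa$ and may change from line to line.

For $B\in\mathcal B$, define
$$u=(\mathbf I-|\mathbf I-B|)^{-1}\mathbf 1,\qquad \|x\|_u=\max_i|x_i|/u_i,\qquad W_B(b)=\|B^{-1}b\|_u.$$
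The entries of $u$ lie in $[1,\kappa]$. By the resolvent identity, $u$ and $B^{-1}$ are Lipschitz functions on $\mathcal B$. Therefore
$$\kappa^{-2}\|b\|\le W_B(b)\le\kappa\|b\|,\qquad W_{B'}(b)\le(1+C\|B'-B\|)\,W_B(b).\tag{5}$$

**Lemma 1.** Let $B\in\mathcal B$, and let $\Delta b_n=-BD_nb_n+\Delta w_n$ on $I=[s,t]$. Suppose that the $D_n$ are diagonal with entries in $[0,1]$, and that every diagonal entry of $\sum_ID_n$ is at least $\eta$. Then, with $c=(1-e^{-\eta})/\kappa$,
$$W_B(b_t)\le(1-c)W_B(b_s)+2\kappa\operatorname{osc}(w;I).$$

**Proof.** Put $\omega=\operatorname{osc}(w;I)$, $\theta=1-1/\kappa$ and $y_n=B^{-1}(b_n-w_n+w_s)$. Then
$$y_{n+1}=(\mathbf I-D_n)y_n+D_ny_n',\qquad y'_n=(\mathbf I-B)y_n-(w_n-w_s).$$
Since $|\mathbf I-B|u=u-\mathbf 1\le\theta u$, induction on $n$ gives
$$\|y_n\|_u\le\|y_s\|_u+\kappa\omega,\qquad\|y'_n\|_u\le\theta\|y_s\|_u+\kappa\omega.$$
Each coordinate of $y_t$ is a convex combination of that coordinate of $y_s$ and of the $y'_n$, with weight at most $e^{-\eta}$ on $y_s$. Thus $\|y_t\|_u\le(1-c)\|y_s\|_u+\kappa\omega$. Finally, $\|y_s\|_u=W_B(b_s)$ and $W_B(b_t)\le\|y_t\|_u+\kappa\omega$. ∎

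### A Moving Map

We argue by induction on a set of states $K\subseteq[d]$, treating the other states as an input. Fix a square-integrable martingale $N$ in $\mathbb R^d$. Let $I=[\sigma,\tau]$, where $\sigma\le\tau$ are bounded stopping times. A *$K$-system* on $I$ is a recursion in $\mathbb R^K$ of the form
$$\Delta z_n=[D_n]_{KK}\,b_n,\qquad\Delta b_n=-B_n\Delta z_n+[\Delta N_n]_K+a_n,\tag{6}$$
where $b_n$ and $B_n$ are adapted and the input $a_n$ is arbitrary.

For a matrix process $g$ and a vector process $x$, let $g\cdot x$ be the process on $I$ that starts at zero and has increments $g_n\Delta x_n$. All matrices have at most $d$ rows. If the columns of $g$ are indexed by $K$, put
$$Q_K(g;I)^2=\sum_{\emptyset\ne J\subseteq K}\ \sum_{R\in\mathcal R_J}\operatorname{osc}([g]_{\cdot J};R\cap I)^2,\qquad\|g\|_{K,I}=\max_I\|g\|+Q_K(g;I).$$
The seminorm $Q_K$ vanishes on constants and can only decrease when $K$ or $I$ shrinks.

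For the claim about energy, also fix a partition $\mathcal T$ of time by stopping times, and put
$$V(x;I)^2=\sum_{T\in\mathcal T}\operatorname{osc}(x;T\cap I)^2.$$

Call a random variable $Y\ge0$ a *noise term for $I$* if $\mathbb EY^2\le C\,\mathbb E\sum_I\|\Delta N_n\|^2$. We use three facts.

- By Doob's inequality, $V(N;I)$ is a noise term. So is $\operatorname{osc}(h\cdot N;I)$, whenever $h$ is adapted and $\|h_n\|\le C$.
- A sum of boundedly many noise terms is a noise term.
- If the $Y_m$ are noise terms, with a common constant, for non-overlapping subintervals of $I$, then $(\sum_mY_m^2)^{1/2}$ is a noise term for $I$.

**Lemma 2.** There are constants $1\ge\epsilon_0\ge\dots\ge\epsilon_d>0$, depending only on $d$ and $\kappa$, with the following property. Consider a $K$-system on $I$ with $|K|=k$. Suppose that, whenever $\sigma<\tau$, we have $B_n\in\mathcal B$ at all times of $I$, $\alpha_n\le\epsilon_k$ at all steps of $I$, and $Q_K(B;I)\le\epsilon_k$. Then there is a noise term $Y$ for $I$ such that the following hold with
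$$X=\|b_\sigma\|+\sum_I\|a_n\|+Y.$$

(i) We have $\sum_R\max_{R\cap I}\|b\|^2\le CX^2$, where $R$ runs over the $K$-rounds that overlap $I$.

(ii) For every adapted $g$ there is an adapted $\hat g$, bounded by $C\max_I\|g\|$ at the steps of $I$, such that
$$\operatorname{osc}(g\cdot z-\hat g\cdot N;I)\le C\|g\|_{K,I}\,X.$$

(iii) If $B_n$ is constant on $I$, then $V(z;I)+V(b;I)\le CX$.

Part (ii) is the cancellation that we need. Note that $Y$ does not depend on $g$.

**Proof.** For $K=\emptyset$ there is nothing to prove. Let $k\ge1$ and assume the lemma for smaller sets. We will choose $\eta\in(0,1]$ first, and then $\epsilon_k\le\min(\eta,\epsilon_{k-1})$.

Cut $I$ into *sweeps* $I_m=[t_m,t_{m+1}]$. A sweep ends as soon as every state of $K$ has mass at least $\eta$ on it, or at $\tau$ if that comes first.

A sweep overlaps at most two $K$-rounds, because it cannot continue past a whole $K$-round that it contains. Likewise, for $J\subseteq K$, a $J$-round overlaps at most $2+1/\eta$ sweeps. These two observations give
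$$\|g-g_{t_m}\|_{K,I_m}\le3Q_K(g;I_m),\qquad\sum_mQ_K(g;I_m)^2\le(2+1/\eta)\,Q_K(g;I)^2.\tag{7}$$

*Step 1: one sweep.* At a step $n$ of $I_m$, let $L_n$ be the set of states of $K$ whose mass on $[t_m,n]$ is at least $\eta$. This is a proper subset of $K$, and it grows with $n$. For each $L\subsetneq K$, the steps with $L_n=L$ form an interval $I'=[\sigma',\tau']$, which we call a *phase*. If there are no such steps, set $\sigma'=\tau'=t_{m+1}$. Both endpoints are stopping times, and at most $k$ phases of a sweep contain a step.

On the phase $I'$, each state of $K\setminus L$ has mass at most $2\eta$. Therefore
$$\Lambda:=\sum_{I'}\|[\Delta z_n]_{K\setminus L}\|\le2k\eta\max_{I'}\|b\|.\tag{8}$$
The coordinates in $L$ form an $L$-system on $I'$, with matrix $[B_n]_{LL}$ and input
$$[a_n]_L-[B_n]_{L,K\setminus L}[\Delta z_n]_{K\setminus L}.$$
This system satisfies the hypotheses of the lemma. Apply (ii) to $[g]_{\cdot L}$, and bound the contribution of the other columns of $g$ by $\Lambda\max_{I'}\|g\|$. We obtain
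$$\operatorname{osc}(g\cdot z-\hat g\cdot N;I')\le C\|g\|_{K,I'}(X'+\Lambda),\qquad X'=\|b_{\sigma'}\|+\sum_{I'}\|a_n\|+Y',\tag{9}$$
where $Y'$ is a noise term for $I'$.

Take $g=B$, for which $\|B\|_{K,I'}\le\kappa+1$. Add the noise terms $\operatorname{osc}(N;I')$ and $\operatorname{osc}(\hat B\cdot N;I')$ to $Y'$. Then (6) and (9) give
$$\max_{I'}\|b\|\le C_1(X'+\Lambda),$$
where $C_1$ does not depend on $\eta$. Fix $\eta$ so that $2k\eta C_1\le\frac12$. By (8), both $\max_{I'}\|b\|$ and $\Lambda$ are then at most $CX'$.

Now chain the phases of the sweep and concatenate their processes $\hat g$. The result is adapted, because phases begin and end at stopping times. Let $Y_m$ be the sum of their noise terms, and put $X_m=\|b_{t_m}\|+\sum_{I_m}\|a_n\|+Y_m$. Then
$$\max_{I_m}\|b\|\le CX_m,\qquad\operatorname{osc}(g\cdot z-\hat g\cdot N;I_m)\le C\|g\|_{K,I_m}X_m,\tag{10}$$
and $\hat g$ is bounded by $C\max_{I_m}\|g\|$.

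*Step 2: contraction from sweep to sweep.* On $I_m$ let $g=B-B_{t_m}$, so that $\|g\|_{K,I_m}\le3\epsilon_k$ by (7). Add $\operatorname{osc}(N;I_m)$, $\operatorname{osc}(\hat g\cdot N;I_m)$ and $V(N;I_m)$ to $Y_m$. This preserves (10).

Recursion (6) has the form required by Lemma 1, with matrix $B_{t_m}$ and $\Delta w_n=[\Delta N_n]_K+a_n-g_n\Delta z_n$. By (10),
$$\operatorname{osc}(w;I_m)\le\sum_{I_m}\|a_n\|+Y_m+C\epsilon_kX_m.$$
Write $W_m=W_{B_{t_m}}(b_{t_m})$. For every sweep but the last, Lemma 1 and (5) give
$$W_{m+1}\le(1+C\epsilon_k)(1-c+C\epsilon_k)W_m+C\Big(\sum_{I_m}\|a_n\|+Y_m\Big).$$
Fix $\epsilon_k$ so that the coefficient of $W_m$ is at most $1-c/2$. Convolution with a geometric sequence is bounded on $\ell^2$. Hence, with the noise term $Y=(\sum_mY_m^2)^{1/2}+V(N;I)$,
$$\sum_mX_m^2\le CX^2.\tag{11}$$
Since a sweep overlaps at most two $K$-rounds, (10) and (11) prove (i).

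*Step 3: proof of (ii).* Given $g$, put
$$G=\max_I\|g\|,\qquad H_m=g_{t_m}B_{t_m}^{-1},\qquad q_m=Q_K(g;I_m)+G\,Q_K(B;I_m).$$
On $I_m$ let $f=g-H_mB$. This process is adapted, is bounded by $CG$, and vanishes at $t_m$. By (7) and the Lipschitz property of the inverse,
$$\|f\|_{K,I_m}\le Cq_m,\qquad\|H_{m+1}-H_m\|\le Cq_m,\qquad\sum_mq_m^2\le C\|g\|_{K,I}^2.\tag{12}$$
By (6), at the steps of $I_m$,
$$g_n\Delta z_n=f_n\Delta z_n+H_m[\Delta N_n]_K+H_ma_n-H_m\Delta b_n.$$

Let $\hat f$ be given by (10), and define $\hat g$ on this sweep by $\hat g_nx=\hat f_nx+H_m[x]_K$. Then $\hat g$ is adapted and bounded by $CG$. Over any subinterval of $I$, the increment of $g\cdot z-\hat g\cdot N$ has three parts.

- The terms $f_n\Delta z_n-\hat f_n\Delta N_n$ contribute at most $C\sum_mq_mX_m$, by (10) and (12).
- The terms $H_ma_n$ contribute at most $CGX$.
- By summation by parts, the terms $H_m\Delta b_n$ contribute at most
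$$CG\max_I\|b\|+\sum_m\|H_{m+1}-H_m\|\,\|b_{t_{m+1}}\|\le CGX+C\sum_mq_mX_m.$$

By the Cauchy–Schwarz inequality, (11) and (12), we have $\sum_mq_mX_m\le C\|g\|_{K,I}X$. This proves (ii).

*Step 4: proof of (iii).* The seminorm $V$ is at most the total variation, and it is subadditive when intervals are concatenated. On a phase, the induction hypothesis gives $V(z;I')\le C(X'+\Lambda)\le CX'$. Hence $V(z;I_m)\le CX_m$. Since $B$ is constant, (6) then gives $V(b;I_m)\le CX_m$.

If $T\cap I$ overlaps several sweeps, bound the oscillation of $b$ on it by twice the maximum of $\|b\|$ over those sweeps. Each sweep overlaps at most two such intervals. Thus
$$V(b;I)^2\le\sum_mV(b;I_m)^2+8\sum_m\max_{I_m}\|b\|^2\le CX^2.$$
The bound on $V(z;I)$ follows from $\Delta z_n=B^{-1}([\Delta N_n]_K+a_n-\Delta b_n)$. ∎

**Proof of Theorem 1.** Fix positive integers $\kappa$, $n_0$ and $\ell$. Let $\epsilon\in(0,\epsilon_d]$ be a number, chosen below, that depends only on $d$, $\kappa$ and $C_0$. Let $\nu$ be the first time $n\ge n_0$ at which one of the following holds:
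$$\|b_{n_0}\|>\ell,\qquad B_n\notin\mathcal B,\qquad\sum_{t=n_0}^n\alpha_t^2>\epsilon^2,\qquad Q_{[d]}(B;[n_0,n])>\epsilon.$$
This is a stopping time. The matrix $B_\nu$ plays no part in the steps before $\nu$, so we may replace it by $B_{\nu-1}$ when $n_0<\nu<\infty$. Put $N_0=0$ and
$$\Delta N_n=-1\{n_0\le n<\nu\}\,\alpha_n\xi_nB_n\mathbf e_{i_n}.$$
By (3), (4) and induction on $n$, both $\Delta N_n$ and $1\{\nu>n_0\}\,b_{\min(n,\nu)}$ are square integrable for $n\ge n_0$.

For $n_1>n_0$, equation (4) is a $[d]$-system on $I=[n_0,\min(\nu,n_1)]$ with no input, and Lemma 2 applies. Let $Z$ be the sum in part (i). It is integrable, it vanishes if $\nu=n_0$, and it dominates $\|b_n\|^2$ at every step of $I$. By (3),
$$\mathbb EZ\le C\ell^2+C\,\mathbb E\sum_I\|\Delta N_n\|^2\le C\ell^2+CC_0\epsilon^2(1+\mathbb EZ).$$
Choose $\epsilon$ so that $CC_0\epsilon^2\le\frac12$. Then $\mathbb EZ$ is bounded uniformly in $n_1$. Letting $n_1\to\infty$ proves (2) on the event $\{\nu=\infty\}$.

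For a fixed model, part (iii) likewise bounds $\mathbb EV(b;I)^2$ uniformly in $n_1$. So $\sum_{T\in\mathcal T}\operatorname{osc}(b;T)^2<\infty$ on the same event.

It remains to see that these countably many events cover almost every path. By (d), the limit points of $(B_n)$ form a compact set on which $\rho(|\mathbf I-B|)<1$. The resolvent is continuous near this set, so for some $\kappa$ we have $B_n\in\mathcal B$ for all large $n$. By (b), all rounds are finite. By (b) and (e), the tails $\sum_{t\ge n_0}\alpha_t^2$ and $Q_{[d]}(B;[n_0,\infty))$ then tend to zero. Hence $\nu=\infty$ for some $\kappa$, $n_0$ and $\ell$. ∎

### The Square Cannot Be Improved

Let $\phi:[0,\infty)\to[0,\infty)$ be convex and vanish only at $0$. The *$\phi$-variation* of the model is
$$\sup_{n_0<n_1<\cdots}\ \sum_k\phi\big(\|\mathbf M_{n_{k+1}}-\mathbf M_{n_k}\|\big).$$
For $\phi(t)=t^p$ with $p\ge1$, this is the $p$-variation.

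**Theorem 2.** Conditions (a)–(d), together with almost surely finite $\phi$-variation, guarantee convergence of (1) if and only if
$$\liminf_{t\downarrow0}\phi(t)/t^2>0.$$
If this limit inferior is zero, then for every $\gamma\in(0,1)$ there is a two-state MRP, sampled along its trajectory, with learning rates and adapted models such that:

- conditions (a)–(c) hold, and the rates of each state are deterministic, positive and nonincreasing;
- $\|\mathbf I-\mathbf S^{-1}\mathbf M_n\|\le\gamma$ for all $n$, and $\mathbf M_n\to\mathbf S$;
- the $\phi$-variation is finite, and $\|\Delta\mathbf M_n\|=o(\alpha_n)$;
- from every initial estimate, $\sup_n\|\mathbf v_n\|=\infty$ with probability 1.

**Proof.** If the limit inferior is positive, then $\phi(t)$ is at least a positive multiple of $t^2$ on every bounded interval. A bounded model of finite $\phi$-variation thus has finite $2$-variation. This implies (e), and Theorem 1 applies.

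Now suppose that the limit inferior is zero. Let the two states alternate, starting at state 1. State 1 pays independent standard normal rewards, and state 2 pays zero. We use models of the form
$$\mathbf M_n=\mathbf S(\mathbf I-h_n\mathbf e_2\mathbf e_1^T).$$
Put $y_n=-b_n(1)$ and $x_n=b_n(2)$. By (4), a step at state 1 gives
$$\Delta y_n=\alpha_n(\hat r_n-y_n),\qquad\Delta x_n=h_n\Delta y_n.\tag{13}$$
A step at state 2 multiplies $x_n$ by $1-\alpha_n$ and leaves $y_n$ unchanged.

*The rates.* Choose $\varepsilon_k\downarrow0$ with $\varepsilon_k\le\gamma$ and $\phi(\|\mathbf S\|\varepsilon_k)\le8^{-k}\varepsilon_k^2$. For $k\ge1$, put
$$m_k=\lceil4^k/\varepsilon_k^2\rceil,\qquad\ell_k=2^km_k.$$
Stage $k$ consists of $m_k$ blocks, each with $\ell_k$ visits to each state. In this stage, state 1 has rate $1/\ell_k$ and state 2 has rate $1/(m_k\ell_k)$. Each state receives mass at least $1$, and its squared rates sum to at most $2^{-k}$. So (b) holds.

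*The models.* Number the visits to state 1 within a block by $t=0,\dots,\ell_k-1$. Let $y^\circ$ be the value of $y$ at the start of the block, and set $\operatorname{sgn}0=1$. At visit $t$ use
$$h=-\varepsilon_k\operatorname{sgn}(y^\circ)\,\psi_t,\qquad\psi_t=\min(t,\ell_k-t)/\ell_k.$$
Move $h$ to its next value immediately after that visit. Then $|h_n|\le\varepsilon_k/2$ and $\|\Delta\mathbf M_n\|\le\|\mathbf S\|\varepsilon_k\alpha_n$ throughout stage $k$.

The path $h$ is a sum of tents with disjoint supports, one for each block. Any increment of $h$ is the sum of the increments of at most two tents, so it is at most twice the larger of these in absolute value. A tent of stage $k$ has height $\varepsilon_k/2$ and total variation $\varepsilon_k$. By convexity, each of its increments $\delta$ satisfies
$$\phi(2\|\mathbf S\|\,|\delta|)\le(2|\delta|/\varepsilon_k)\,\phi(\|\mathbf S\|\varepsilon_k).$$
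So the $\phi$-variation is at most $2\sum_km_k\phi(\|\mathbf S\|\varepsilon_k)\le4$.

*Divergence.* Fix a stage, drop the index $k$, and write $\alpha=1/\ell$. Unrolling (13) over the stage gives
$$x_{\rm end}=w\,x_{\rm start}+\sum_nw_nh_n\Delta y_n,\tag{14}$$
where the weights $w$ and $w_n$ are deterministic and lie in $[\frac14,1]$. Within a block,
$$\Delta y_t=-\alpha(1-\alpha)^ty^\circ+\alpha\hat r_t-\alpha^2\sum_{s<t}(1-\alpha)^{t-1-s}\hat r_s.$$
We have $(1-\alpha)^t\ge\frac14$ and $\sum_t\alpha\psi_t=\frac14$. Block $j$ therefore contributes at least $\varepsilon(|y_j^\circ|/64+Z_j)$ to the sum in (14). Here $Z_j$ is a linear combination of the block's rewards, with coefficients that are known at the start of the block and are at most $\alpha$ in absolute value. So the $Z_j$ are martingale differences with variance at most $\alpha$.

Next,
$$y^\circ_{j+1}=(1-\alpha)^\ell y_j^\circ+\varsigma\operatorname{sgn}(y_j^\circ)\,G_j,$$
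where the $G_j$ are independent standard normals and $\varsigma^2=\alpha^2\sum_{t<\ell}(1-\alpha)^{2t}\ge\alpha/16$. Hence $|y_{j+1}^\circ|\ge\frac14\sqrt\alpha\,\max(G_j,0)$. The sum in (14) is thus at least
$$\varepsilon\sqrt\alpha\,\Big(\frac1{256}\sum_{j=1}^{m-1}\max(G_j,0)+\sum_{j=1}^m\frac{Z_j}{\sqrt\alpha}\Big).$$

The quantity in parentheses has variance $O(m)$ and mean at least $2c'm$, for an absolute constant $c'>0$. Since $\sum_k1/m_k<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma show that, with probability 1, it exceeds $c'm_k$ in all but finitely many stages. In those stages
$$x_{\rm end}-w\,x_{\rm start}\ge c'\varepsilon_km_k/\sqrt{\ell_k}\ge c'\,2^{k/2}.$$
So $(x_n)$ is unbounded, and hence so is $(\mathbf v_n)$. ∎

In this example $\sum_n\|\Delta\mathbf M_n\|^2<\infty$. The oscillations in (e) therefore cannot be replaced by one-step changes.

Nor can (e) be restricted to single states. Add an absorbing state $0$ with zero reward, sample from a simulator, and take
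$$B_n\mathbf e_1=\mathbf e_1-\gamma\mathbf e_0,\qquad B_n\mathbf e_0=\mathbf e_0-h_n\mathbf e_2,\qquad B_n\mathbf e_2=\mathbf e_2.$$
Give state 0 the rate $1/t$ at its $t$-th update. After the $l$-th visit to state 1, and before moving $h$, update state 0 until it has received further mass at least $1$ and $|b(0)|\le2^{-l}$. This adds $\gamma h\Delta y+O(2^{-l})$ to $x$, so $x$ is again unbounded. Yet only the trace of state 0 changes, and each $\{0\}$-round sees at most two of its square-summable increments. So (e) holds whenever $|J|=1$.

## 4 Learning the Source Map

Theorem 2 shows that convergence of a learned map does not by itself give convergence of the values. We now show that the three learning rules of Pitis (2018) also produce maps of finite energy, so that Theorem 1 applies.

### The Three Algorithms

Fix $\lambda\in[0,1]$. Put $\mathbf A_\lambda=\mathbf I-\gamma\lambda\mathbf P$, and let $\mathbf S^\lambda=\mathbf A_\lambda^{-1}$ be the partial source map. After the value update (1) on the transition $(i,j)=(i_n,j_n)$, the model is updated with an $\mathcal F_n$-measurable rate $\beta_n\in[0,1]$.

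*TD SR* uses the row update of Dayan (1993):
$$\mathbf M\leftarrow\mathbf M+\beta_n\mathbf e_i\big(\mathbf e_i^T+\gamma\lambda\,\mathbf e_j^T\mathbf M-\mathbf e_i^T\mathbf M\big).\tag{15}$$
*TD Source* uses a column update, in which $c_n(i)$ counts the visits to $i$ up to time $n$:
$$\mathbf M\leftarrow\mathbf M+\beta_n\Big(\mathbf e_j+\gamma\lambda\frac{c_{n+1}(j)}{c_{n+1}(i)}\mathbf M\mathbf e_i-\mathbf M\mathbf e_j\Big)\mathbf e_j^T.\tag{16}$$
*TD Source-SR* applies (16) and then (15).

### Convergence of the Map and the Values

**Theorem 3.** Assume (a)–(c). From any initial model and values, $\mathbf M_n\to\mathbf S^\lambda$ and $\mathbf v_n\to\mathbf v$ with probability 1 in each of the following cases:

(i) the algorithm is TD SR, and $(\beta_n)$ also satisfies (b);

(ii) the algorithm is TD Source or TD Source-SR, the data are one trajectory of an irreducible chain, and $(\beta_n)$ is deterministic and nonincreasing, with $\sum\beta_n=\infty$ and $\sum\beta_n^2<\infty$.

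Neither case assumes any relation between $\alpha_n$ and $\beta_n$. In both, the $\alpha_n$ may depend on the history and may favor some states by unbounded factors.

**Proof.** We have $\mathbf I-\mathbf S^{-1}\mathbf S^\lambda=\gamma(1-\lambda)\mathbf P\mathbf S^\lambda$. The norm of this matrix is $\gamma(1-\lambda)/(1-\gamma\lambda)\le\gamma$, in agreement with the bound of Pitis. By Theorem 1, it is therefore enough to show that $(\mathbf M_n)$ tends to $\mathbf S^\lambda$ and has finite energy.

*Case (i).* Under (15), column $l$ of the model performs TD(0) on the MRP with discount $\gamma\lambda$ and reward vector $\mathbf e_l$. TD(0) is source learning with the fixed model $\mathbf I$, which satisfies (d). Theorem 1, applied with the rates $\beta_n$, shows that the column tends to $\mathbf S^\lambda\mathbf e_l$ and has finite energy.

*Case (ii): the mean update.* Constants may now depend on the MRP. Let $\pi$ be the stationary distribution, and put $\boldsymbol\Pi=\operatorname{diag}(\pi)$ and $U_n=\mathbf M_n-\mathbf S^\lambda$.

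Let $F(i,j,U)$ be the direction of update (16), with $\pi_j/\pi_i$ in place of the ratio of counts. For TD Source-SR, add the direction of (15). Then $F$ is affine in $U$, and
$$\Delta U_n=\beta_n\big(F(i_n,i_{n+1},U_n)+E_n\big),\qquad\|E_n\|\le\zeta_n(1+\|U_n\|).$$
By maximizing over the possible next states, we may take $\zeta_n$ to be $\mathcal F_n$-measurable. The law of the iterated logarithm for finite irreducible chains gives $c_n(i)/n=\pi_i+O(n^{-1/3})$ with probability 1. So $\zeta_n=O(\beta_n+n^{-1/3})$, and $\sum\beta_n\zeta_n^2<\infty$ by the Cauchy–Schwarz inequality.

A direct computation gives $\sum_{i,j}\pi_iP_{ij}F(i,j,U)=-\mathcal LU$, where
$$\mathcal LU=U\mathbf A_\lambda\boldsymbol\Pi\ \ \text{(TD Source)},\qquad\mathcal LU=U\mathbf A_\lambda\boldsymbol\Pi+\boldsymbol\Pi\mathbf A_\lambda U\ \ \text{(TD Source-SR)}.$$
The matrix $\boldsymbol\Pi\mathbf A_\lambda$ is strictly diagonally dominant with positive diagonal, and $\mathbf A_\lambda\boldsymbol\Pi$ is similar to it. Every eigenvalue of $\mathcal L$ is one of their eigenvalues or a sum of two, and so has positive real part. By Lyapunov's theorem, there are a positive definite quadratic form $\Psi$ and a number $c>0$ with $\langle\nabla\Psi(U),\mathcal LU\rangle\ge2c\Psi(U)$.

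*Case (ii): convergence of the map.* We remove the Markov dependence by the Poisson equation (Benveniste, Métivier, and Priouret 1990). By irreducibility there is a function $\hat F(i,U)$, affine in $U$, such that
$$\hat F(i,U)-\sum_jP_{ij}\hat F(j,U)=\sum_jP_{ij}F(i,j,U)+\mathcal LU.$$
Then
$$\mu_n=F(i_n,i_{n+1},U_n)+\mathcal LU_n+\hat F(i_{n+1},U_n)-\hat F(i_n,U_n)$$
has conditional mean zero and norm at most $C(1+\|U_n\|)$. The process $\tilde U_n=U_n+\beta_n\hat F(i_n,U_n)$ satisfies
$$\Delta\tilde U_n=\beta_n(-\mathcal L\tilde U_n+\mu_n+E_n)+a_n,\tag{17}$$
where
$$\|a_n\|\le C\big(\beta_n^2(1+\zeta_n)+\beta_n-\beta_{n+1}\big)(1+\|U_n\|).$$

For all large $n$ we have $1+\|U_n\|\le2(1+\|\tilde U_n\|)$. Write $\Psi_n=\Psi(\tilde U_n)$. Expand $\Psi_{n+1}$ using (17), and bound the cross term with $E_n$ by $c\beta_n\Psi_n+C\beta_n\zeta_n^2(1+\Psi_n)$. This gives
$$\mathbb E[\Psi_{n+1}\mid\mathcal F_n]\le(1+s_n)\Psi_n+s_n-c\beta_n\Psi_n,$$
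where $s_n\ge0$ is adapted and summable with probability 1. The theorem of Robbins and Siegmund (1971) states that, under such an inequality, $\Psi_n$ converges and the subtracted terms are summable, with probability 1. Thus $\sum\beta_n\|\tilde U_n\|^2<\infty$. Since $\sum\beta_n=\infty$, both $\tilde U_n$ and $U_n$ tend to zero.

*Case (ii): energy.* Let $\mathcal T$ be a partition of time by stopping times, and let $N_n=\sum_{t<n}\beta_t\mu_t$. For $T\in\mathcal T$, put
$$\Gamma_T^2=\sum_T\beta_n\big(\|\tilde U_n\|^2+\|E_n\|^2\big)+\operatorname{osc}(N;T)^2+\Big(\sum_T\|a_n\|\Big)^2.$$
Then $\sum_{T\in\mathcal T}\Gamma_T^2<\infty$ with probability 1. For the first and last terms this follows from the bounds above. For the middle term, stop when $\|U_n\|$ exceeds a fixed level, apply Doob's inequality on each $T$, and let the level grow.

By (17) and the Cauchy–Schwarz inequality, $\tilde U$ oscillates by at most $C\Gamma_T$ on any subinterval of $T$ on which $\sum\beta_n\le2$. If $\sum_T\beta_n>2$, then every time of $T$ lies in a subinterval with $1\le\sum\beta_n\le2$. That subinterval contains a step with $\|\tilde U_n\|\le\Gamma_T$. In both cases $\operatorname{osc}(\tilde U;T)\le C\Gamma_T$.

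Finally, $\|U_n-\tilde U_n\|=O(\beta_n)$ is square summable. So $(U_n)$ has finite energy as well. ∎

## 5 Conclusion

This paper has extended the convergence theorem for source learning from a fixed model to a changing one, under the same conditions on the learning rates. It has also shown that $2$ is the largest variation exponent that guarantees convergence, and that the maps learned by TD SR, TD Source and TD Source-SR meet the new condition under the assumptions of Theorem 3.

Several questions remain. For the two column-wise algorithms we assumed one trajectory and deterministic rates for the map, because their update must average correctly over the predecessors of a state. Replayed transitions are not conditionally unbiased, so experience replay needs a separate argument. The constants in Lemma 2 come from an induction on the number of states and are too large to give useful sample bounds. In control, a change of policy moves $\mathbf S$ and $\mathbf v$ as well as the model, and it is natural to ask whether a condition like (e) on the policy would suffice.

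## References

Asarin, E. A.; Kozyakin, V. S.; Krasnosel'skii, M. A.; and Kuznetsov, N. A. 1992. *Stability Analysis of Desynchronized Discrete Systems*. Nauka. In Russian.

Bailey, D., and Mattar, M. 2022. Predecessor features. arXiv:2206.00303.

Benveniste, A.; Métivier, M.; and Priouret, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer.

Blier, L.; Tallec, C.; and Ollivier, Y. 2021. Learning successor states and goal-dependent values: A mathematical viewpoint. arXiv:2101.07123.

Borkar, V. S. 1997. Stochastic approximation with two time scales. *Systems & Control Letters* 29(5):291–294.

Chazan, D., and Miranker, W. 1969. Chaotic relaxation. *Linear Algebra and its Applications* 2:199–222.

Dayan, P. 1993. Improving generalization for temporal difference learning: The successor representation. *Neural Computation* 5(4):613–624.

Devraj, A. M., and Meyn, S. P. 2017. Fastest convergence for Q-learning. arXiv:1707.03770.

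Graversen, S. E., and Rao, M. 1985. Quadratic variation and energy. *Nagoya Mathematical Journal* 100:163–180.

Gubinelli, M. 2004. Controlling rough paths. *Journal of Functional Analysis* 216:86–140.

Jaakkola, T.; Jordan, M. I.; and Singh, S. P. 1994. Convergence of stochastic iterative dynamic programming algorithms. In *Advances in Neural Information Processing Systems*, 703–710.

Lépingle, D. 1976. La variation d'ordre $p$ des semi-martingales. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 36:295–316.

Mahadevan, V.; Chen, C.; Liu, S. D.; and Zhang, S. 2026. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

Peng, Y. 2026. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880.

Pitis, S. 2018. Source traces for temporal difference learning. In *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:1902.02907.

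Robbins, H., and Siegmund, D. 1971. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

Tsitsiklis, J. N. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16:185–202.

van Hasselt, H.; Madjiheurem, S.; Hessel, M.; Silver, D.; Barreto, A.; and Borsa, D. 2021. Expected eligibility traces. In *Proceedings of the AAAI Conference on Artificial Intelligence*. arXiv:2007.01839.

Young, L. C. 1936. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica* 67:251–282.

Yu, H.; Wan, Y.; and Sutton, R. S. 2024. Asynchronous stochastic approximation with applications to average-reward reinforcement learning. arXiv:2409.03915.
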